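\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\rho}{\varrho}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Universal portfolios in recurrent markets]{Cover's universal portfolio and the num\'eraire portfolio in recurrent markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cuchiero, Schachermayer and Wong proved that the best Lipschitz portfolio map in hindsight, a universal portfolio and the log-optimal portfolio grow at the same rate when the market weights form an ergodic Markov chain. We remove the assumption that there is a stationary distribution. For every recurrent chain whose optimal growth per visit to a reference set is finite, their universal portfolio attains this growth. So does the best $C^{1,\alpha}$ map in hindsight. For Lipschitz maps the answer depends on the number of stocks. With two stocks the equality always holds, and with three or more it can fail. It holds under a logarithmic moment condition on the small returns, which is automatic in the ergodic case and optimal for four or more stocks. We also treat recurrent diffusions with measurable coefficients.
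\end{abstract}
\maketitle

\section{Introduction}

Cover \cite{C91} showed that an investor with no model of the market can match the growth rate of the best constant rebalanced portfolio chosen in hindsight. Wong \cite{W15} carried this idea over to Fernholz's stochastic portfolio theory \cite{F02}, where portfolios are functions of the market weights. Cuchiero, Schachermayer and Wong \cite{CSW} added a third point of comparison. By their Theorem 1.1, in an ergodic Markov market both the universal portfolio and the best Lipschitz map in hindsight attain the growth rate of the log-optimal portfolio.

Strategies attaining the log-optimal rate for all stationary ergodic returns go back to Algoet \cite{A92}; see also \cite{GLU}. In continuous time, Allan, Cuchiero, Liu and Pr\"omel \cite{ACLP} used rough paths to extend the three-way comparison for ergodic diffusions from functionally generated portfolios to general maps of class $C^{2,\alpha}$. All these comparisons with the log-optimal portfolio rest on a stationary probability law.

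Here we ask what remains true if the market is only assumed to return, with return times that may have infinite mean. Profits may then accumulate arbitrarily slowly, and an error of order $o(T)$, which is what the pathwise theorem of \cite{CSW} provides, may exceed all of them.

\subsection{Summary of the main results}

Let the market weights $(\mu_t)_{t=0}^\infty$ of $d\ge2$ stocks be a Markov chain on the open simplex $\Delta^d$, with transition kernel $P$. We assume that it is recurrent with respect to a $\sigma$-finite invariant measure $\rho$ (Assumption \ref{ass}). No regularity of $P$ is required. Fix a set $\Sigma$ of finite positive measure, normalize $\rho$ so that $\rho(\Sigma)=1$, and measure time by
\[
A_T=\#\{n\in\mathbb N: 0\le n<T,\ \mu_n\in\Sigma\}.
\]
Such clocks are familiar from the statistics of null recurrent processes \cite{KT}. We compare the following wealth processes, all relative to the market and all defined in Section \ref{sec:2}:
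\begin{itemize}
\item the wealth $V_T^{*,M,\alpha}$ of the \emph{best map in hindsight}, taken in the Lipschitz class $\mathcal L^M$ of \cite{CSW} if $\alpha=0$, and in its $C^{1,\alpha}$ analogue if $0<\alpha\le1$;
\item the wealth $V_T(\nu)$ of the \emph{universal portfolio} of \cite{CSW}, which does not depend on $P$, $\rho$ or $\Sigma$;
\item the wealth $\hat V_T$ of the long-only \emph{log-optimal portfolio}.
\end{itemize}
Let $L$ be the $\rho$-integral of the optimal one-period expected log return. As in \cite{CSW}, we assume $L<\infty$. Put $Q(dx,dy)=\rho(dx)P(x,dy)$, and let $U(x,y)$ be the vector of log returns $\log(y^j/x^j)$, centered so that its coordinates sum to zero.

\begin{theorem}\label{th:main}
Let $\mu$ be a recurrent Markov chain with $L<\infty$.
\begin{enumerate}
\item[(i)] Almost surely,
\[
\lim_{T\to\infty}\frac{\log V_T(\nu)}{A_T}=\lim_{T\to\infty}\frac{\log \hat V_T}{A_T}=L .
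\]
\item[(ii)] For every $0<\alpha\le1$, almost surely,
\begin{equation}\label{eq:hind}
\lim_{M\to\infty}\lim_{T\to\infty}\frac{\log V^{*,M,\alpha}_T}{A_T}=L .
\end{equation}
\item[(iii)] Equation \eqref{eq:hind} also holds for $\alpha=0$, provided that $d=2$ or
\begin{equation}\label{eq:LlogL}
\int_{\{0<|U|\le1\}}|U|^2\log\frac1{|U|}\,dQ<\infty .
\end{equation}
\end{enumerate}
\end{theorem}

If $\rho$ is a probability measure, take $\Sigma=\Delta^d$. Then $A_T=T$, condition \eqref{eq:LlogL} is automatic, and we recover \cite[Theorem 1.1]{CSW}. In general $L>0$ unless the weights are constant, so (i) has a form that involves no clock:
\begin{equation}\label{eq:ratio}
\log V_T(\nu)\big/\log\hat V_T\longrightarrow1\qquad\text{a.s.}
\end{equation}

For example, let the ratio of two capitalizations be a simple random walk on $\{1,2,\dots\}$ that stays put when it tries to leave this set. Then $\rho$ is counting measure. At site $n$ the vector $U$ has size $O(1/n)$ and mean $O(1/n^2)$, so $L<\infty$ by Proposition \ref{prop:act}. The three growth rates per unit of time are zero. Theorem \ref{th:main} identifies the common leading term $LA_T$, which is of order $\sqrt T$ in distribution.

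The hypotheses cannot be omitted, and the logarithm in \eqref{eq:LlogL} is optimal for $d\ge4$.

\begin{theorem}\label{th:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] For every $d\ge3$ there is a Harris recurrent chain with $L<\infty$ such that, for all $M\ge2$,
\[
\limsup_{T\to\infty}A_T^{-1}\log V_T^{*,M,0}=\infty\qquad\text{a.s.}
\]
\item[(ii)] Let $d\ge4$, and let $\varphi:(0,1]\to[0,\infty)$ be nonincreasing with $\varphi(r)=o(\log(1/r))$ as $r\to0$. Then the chain in \textup{(i)} can be chosen so that
\[
\int_{\{0<|U|\le1\}}|U|^2\varphi(|U|)\,dQ<\infty .
\]
\item[(iii)] Let $d\ge2$. For every long-only strategy, with wealth $V$, there are a Harris recurrent chain and a starting point such that, almost surely, along a sequence of times $T\to\infty$,
\[
\limsup T^{-1}\log V_T\le0,\qquad \liminf T^{-1}\log\hat V_T\ge\tfrac1{40}.
\]
\end{enumerate}
\end{theorem}

In the market of part (i), hindsight over one compact class of maps outperforms every predictable strategy, including the one that knows the model. By part (iii), no strategy satisfies \eqref{eq:ratio} for all recurrent chains once $L<\infty$ is dropped. We do not determine the optimal replacement for \eqref{eq:LlogL} when $d=3$.

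The first obstacle in proving Theorem \ref{th:main} is that $\rho$ may give infinite mass to every open set, so that Lipschitz maps need not approximate the log-optimal map in $L^1(\rho)$. Stochastic portfolio theory removes this obstacle. A rebalanced portfolio turns volatility into growth, and hence $L<\infty$ forces the volatility, and then the drift, to be $\rho$-integrable. The second obstacle is that one excursion may consist of very many small steps, on which hindsight can collect a profit at every spatial scale. We bound this profit from above and below.

In continuous time, Theorem \ref{th:cont} gives the three-way equality for recurrent diffusions with Borel coefficients, with the unconstrained num\'eraire portfolio and $C^{1,\alpha}$ maps. This is one derivative fewer than in \cite{ACLP}.

Section \ref{sec:2} introduces the portfolios and the ergodic theory we use. Sections \ref{sec:3} and \ref{sec:4} treat discrete and continuous time. Section \ref{sec:5} proves Theorem \ref{th:sharp}, using two estimates for Brownian paths established in the Appendix.

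\section{Portfolio maps, the log-optimal portfolio and recurrence}\label{sec:2}

We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, and $\rho(f)$, $Q(F)$ for integrals. For a function $F(x,y)$ we put $\overline F(x)=\int F(x,y)P(x,dy)$. Positive constants $c,C$ may change from line to line.

\subsection{Portfolio maps and the universal portfolio}

A \emph{long-only strategy} chooses $p_t\in\bar\Delta^d$ as a Borel function of $\mu_0,\dots,\mu_t$. Its relative wealth is
\[
V_T=\prod_{t<T}\langle p_t,\mu_{t+1}/\mu_t\rangle ,
\]
with division taken coordinatewise. A \emph{portfolio map} is a Borel function $\pi:\Delta^d\to\bar\Delta^d$, and $V^\pi$ is the wealth of $p_t=\pi(\mu_t)$.

For $M=1,2,\dots$, let $\mathcal L^M=\mathcal L^{M,0}$ consist of the portfolio maps that are $M$-Lipschitz for the $\ell_1$-norm and have all coordinates at least $1/(Md)$. For $0<\alpha\le1$, let $\mathcal L^{M,\alpha}$ consist of the $C^1$ maps in $\mathcal L^M$ whose derivative is $\alpha$-H\"older with constant $M$. These sets are compact in the uniform norm. Following \cite{CSW}, choose any probability measures $\nu^M$ with full support on $\mathcal L^M$, and set
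\[
V_T^{*,M,\alpha}=\max_{\pi\in\mathcal L^{M,\alpha}}V_T^\pi,\qquad
V_T(\nu)=\sum_{M\ge1}2^{-M}\int V_T^\pi\,\nu^M(d\pi).
\]

We use logarithmic coordinates. Put
\[
g(x)=\frac1d\sum_j\log x^j,\qquad \xi(x)=(\log x^j-g(x))_{j=1}^d .
\]
Then $\xi$ is a diffeomorphism from $\Delta^d$ onto $H=\{u\in\R^d:\sum_ju^j=0\}$, and its inverse has bounded first and second derivatives. We have $U(x,y)=\xi(y)-\xi(x)$, and we write $U_t=U(\mu_t,\mu_{t+1})$. With $\ell(p,u)=\log\sum_jp^j\exp(u^j)$,
\begin{equation}\label{eq:master}
\log\langle p,y/x\rangle=g(y)-g(x)+\ell(p,U(x,y)).
\end{equation}
For the equal weights $\ee=(1/d,\dots,1/d)$, this is the discrete form of Fernholz's decomposition \cite{F02,PW}.

Let $q(u)=\min(|u|,|u|^2)$. For $p\in\bar\Delta^d$ and $u\in H$,
\begin{equation}\label{eq:ell}
|\ell(p,u)|\le|u|,\qquad 0\le\ell(p,u)-p\cdot u\le2q(u),\qquad \ell(\ee,u)\ge c\,q(u).
\end{equation}
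The first bound is immediate. The second follows from it, Jensen's inequality and Taylor's formula. The third holds because $\ell(\ee,\cdot)$ is convex on $H$, vanishes together with its gradient at $0$, and has positive definite Hessian on $H$.

\subsection{The log-optimal portfolio}

Define
\[
L(x)=\max_{p\in\bar\Delta^d}\int\log\langle p,y/x\rangle P(x,dy),\qquad L=\int L(x)\rho(dx).
\]
The choice $p=x$ shows that $L(x)\ge0$. Let $\hat\pi$ be a Borel maximizer and $\hat V=V^{\hat\pi}$. The optimality condition is
\begin{equation}\label{eq:KT}
\int\frac{\langle p,y/x\rangle}{\langle\hat\pi(x),y/x\rangle}P(x,dy)\le1,\qquad p\in\bar\Delta^d;
\end{equation}
see \cite{AC} and \cite[Section 3.2]{CSW}. Thus $V/\hat V$ is a nonnegative supermartingale for every long-only wealth process $V$, including $V(\nu)$. In particular,
\begin{equation}\label{eq:num}
\sup_TV_T/\hat V_T<\infty\qquad\text{a.s.}
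\end{equation}

\subsection{Recurrence}

\begin{assumption}\label{ass}
The kernel $P$ has a nonzero $\sigma$-finite invariant measure $\rho$. Every Borel set of positive $\rho$-measure is visited infinitely often, $\PP_x$-almost surely, for $\rho$-almost every $x$.
\end{assumption}

This covers all ergodic chains and all Harris recurrent chains. ``Almost surely'' refers to the measure $\PP_\rho=\int\PP_x\,\rho(dx)$ on path space. Note that $A_T\to\infty$ a.s.

The shift $\theta$ preserves $\PP_\rho$, and it is conservative and ergodic (compare \cite{HR}). Conservativity follows from Maharam's recurrence theorem, since almost every orbit keeps visiting the set $\{\mu_0\in\Sigma\}$, which has finite measure. For an invariant event $E$, the function $h(x)=\PP_x(E)$ satisfies $h(\mu_t)\to\one_E$. Recurrence forces $h$ to be a.e.\ constant, and the constant must be $0$ or $1$.

Let $\PP_\Sigma$ be the restriction of $\PP_\rho$ to $\{\mu_0\in\Sigma\}$, and let $\tau=\min\{n\ge1:\mu_n\in\Sigma\}$. We use three classical facts \cite{Aa,Kr}. The induced map $\theta^\tau$ preserves the probability $\PP_\Sigma$ and is ergodic. For every nonnegative or integrable path functional $\Phi$, Hopf's ratio theorem and Kac's formula state that
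\[
\frac1{A_T}\sum_{t<T}\Phi\circ\theta^t\to\E_\rho\Phi\quad\text{a.s.},\qquad
\E_\Sigma\sum_{t<\tau}\Phi\circ\theta^t=\E_\rho\Phi .
\]

\section{The three approaches under recurrence -- the discrete time case}\label{sec:3}

Assumption \ref{ass} is in force throughout this section.

\subsection{The growth rate of a portfolio map}

Log returns need not be $Q$-integrable, as the example in the introduction shows. We therefore need a slight extension of Hopf's theorem.

\begin{lemma}\label{lem:lln}
Let $F(x,y)$ be a real Borel function with $Q(q(F))<\infty$ and $\rho(\overline F^{\,+})<\infty$. Then, almost surely,
\[
A_T^{-1}\sum_{t<T}F(\mu_t,\mu_{t+1})\to\rho(\overline F)\in[-\infty,\infty).
\]
\end{lemma}

\begin{proof}
The function $F\one_{\{|F|>1\}}$ is $Q$-integrable, so Hopf's theorem applies to it. We may therefore assume that $|F|\le1$ and $Q(F^2)<\infty$. By Hopf's theorem, the martingale $\sum_{t<T}(F(\mu_t,\mu_{t+1})-\overline F(\mu_t))$ has predictable quadratic variation $O(A_T)$. It is thus $o(A_T)$ by the strong law for martingales. Finally apply Hopf's theorem to the positive and negative parts of $\overline F$.
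\end{proof}

Write $b=\overline U$ for the drift. It is defined $\rho$-a.e.\ whenever $Q(q(U))<\infty$.

\begin{proposition}\label{prop:act}
We have $L<\infty$ if and only if
\begin{equation}\label{eq:act}
Q(q(U))<\infty\quad\text{and}\quad\rho(|b|)<\infty .
\end{equation}
In this case $g(\mu_T)=o(A_T)$ a.s., and every portfolio map $\pi$ satisfies
\begin{equation}\label{eq:Lpi}
\frac{\log V^\pi_T}{A_T}\to L^\pi:=\rho(\pi\cdot b)+\int\big(\ell(\pi(x),U)-\pi(x)\cdot U\big)\,dQ\qquad\text{a.s.}
\end{equation}
Moreover, $L^\pi\le L^{\hat\pi}=L$ and $L\ge c\,Q(q(U))$.
\end{proposition}

\begin{proof}
Suppose that $L<\infty$, and let $R(x,y)=\log\langle\hat\pi(x),y/x\rangle$. Then $\overline R(x)=L(x)$, and \eqref{eq:KT} with $p=x$ gives $\overline{\exp(-R)}\le1$. Since $\exp(-s)-1+s\ge c\,q(s)$ for real $s$, we obtain $c\,Q(q(R))\le L$. Lemma \ref{lem:lln} gives $A_T^{-1}\log\hat V_T\to L$. By \eqref{eq:num}, every long-only strategy satisfies
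\begin{equation}\label{eq:upper}
\limsup_{T\to\infty}A_T^{-1}\log V_T\le L\qquad\text{a.s.}
\end{equation}

By \eqref{eq:master}, the log wealth of the equal-weighted portfolio is
\[
g(\mu_T)-g(\mu_0)+\sum_{t<T}\ell(\ee,U_t).
\]
The chain returns infinitely often to some compact subset of $\Delta^d$, on which $g$ is bounded. Along these returns, \eqref{eq:upper} and Hopf's theorem give $Q(\ell(\ee,U))\le L$. Hence $c\,Q(q(U))\le L$.

Next let $D(x,y)=g(y)-g(x)$. Taking $p=x$ in \eqref{eq:master} gives $D=-\ell(x,U)$, so $Q(q(D))<\infty$. Taking for $p$ the $j$th unit vector gives
\begin{equation}\label{eq:drift}
\overline D(x)+b^j(x)\le L(x),\qquad j=1,\dots,d.
\end{equation}
Averaging over $j$ yields $\overline D(x)\le L(x)$. By Lemma \ref{lem:lln}, $g(\mu_T)/A_T\to\rho(\overline D)$. The returns to a compact set force this limit to be zero. In particular $\overline D$ is integrable. Now \eqref{eq:drift} shows that every $(b^j)^+$ is integrable. Since $\sum_jb^j=0$, so is $|b|$. This proves \eqref{eq:act}.

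By \eqref{eq:ell} and \eqref{eq:act}, Lemma \ref{lem:lln} applies to $F=\ell(\pi(x),U)$. Together with \eqref{eq:master}, this proves \eqref{eq:Lpi}. The first paragraph then gives $L^\pi\le L^{\hat\pi}=L$.

Conversely, $R=\ell(\hat\pi(x),U)-\ell(x,U)$. Under \eqref{eq:act} we therefore have $L(x)\le2|b(x)|+2\overline{q(U)}(x)$, which is integrable.
\end{proof}

\begin{lemma}\label{lem:dense}
Let $L<\infty$. If $\pi_n\to\pi$ $\rho$-a.e., then $L^{\pi_n}\to L^\pi$. For each $0\le\alpha\le1$,
\[
\lim_{M\to\infty}\max_{\pi\in\mathcal L^{M,\alpha}}L^\pi=L .
\]
\end{lemma}

\begin{proof}
The integrands in \eqref{eq:Lpi} are dominated by $|b|$ and $2q(U)$, which proves the first assertion. Apply Lusin's theorem to a probability measure equivalent to $\rho$. After extension and projection onto $\bar\Delta^d$, it shows that $\hat\pi$ is the $\rho$-a.e.\ limit of continuous maps $\bar\Delta^d\to\bar\Delta^d$. Each of these is a uniform limit of smooth maps $\bar\Delta^d\to\Delta^d$, for instance Bernstein polynomials mixed with $\ee$. Every such smooth map lies in $\mathcal L^{M,\alpha}$ for large $M$.
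\end{proof}

\subsection{The gain from hindsight}

We first reduce uniform convergence to an estimate over one excursion. Both lemmas of this subsection will also be used in continuous time.

\begin{lemma}\label{lem:unif}
Let $\mathcal K$ be a compact metric space. Let $(S_t)$ be a $C(\mathcal K)$-valued process with $S_{n+t}=S_n+S_t\circ\theta^n$ for integers $n\ge0$. If $\E_\Sigma\sup_{t\le\tau}\|S_t\|_\infty<\infty$, then $S_T/A_T$ converges uniformly on $\mathcal K$, almost surely, to a deterministic function.
\end{lemma}

\begin{proof}
Work under $\PP_\Sigma$, and let $0=\tau_0<\tau_1<\cdots$ be the integer times spent in $\Sigma$. Birkhoff's theorem holds for integrable functions with values in a separable Banach space \cite[Section 4.2]{Kr}. Applied to $\theta^\tau$, it gives $S_{\tau_n}/n\to\E_\Sigma S_\tau$. For $\tau_n<T\le\tau_{n+1}$ we have $A_T=n+1$ and
\[
\|S_T-S_{\tau_n}\|_\infty\le\Big(\sup_{t\le\tau}\|S_t\|_\infty\Big)\circ(\theta^\tau)^n=o(n).
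\]
The event $\{S_T/A_T\to\E_\Sigma S_\tau\}$ is shift invariant and has positive measure. Its complement is therefore null.
\end{proof}

Let $\mathcal X$ be $H$ or $\bar\Delta^d$. Let $\mathcal F^0$ consist of the $1$-Lipschitz maps $f:\mathcal X\to\R^d$ with $|f|\le1$; for these we use the convention $f'=0$. For $0<\alpha\le1$, let $\mathcal F^\alpha$ consist of the $C^1$ maps with $|f|,|f'|\le1$ whose derivative $f'$ along $\mathcal X$ is $\alpha$-H\"older with constant $1$. In both cases,
\begin{equation}\label{eq:taylor}
|f(z')-f(z)-f'(z)(z'-z)|\le|z'-z|^{1+\alpha}.
\end{equation}
Put $r_k=2^{-k}$. The next proof uses the compensated sums of rough path theory \cite{Ly}, along partitions defined by exit times as in \cite{PP}.

\begin{lemma}\label{lem:chain}
Let $X$ be a c\`adl\`ag $\mathcal X$-valued semimartingale that is constant after a finite stopping time. Suppose that for each $k\ge0$ we have $X=X_0+N^k+B^k$, where $N^k$ is a martingale starting at zero with $\sup_t\E|N^k_t|^2\le v_k$, and $B^k$ has expected total variation at most $w_k$. Assume that
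\[
\sum_kr_k^\alpha(v_k+r_kw_k)<\infty .
\]
Then the integrals $I_t(f)=\int_0^tf(X_{s-})\cdot dX_s$ have a version that is bounded, uniformly in $t$ and $f\in\mathcal F^\alpha$, by an integrable random variable. This version is continuous in $f$ for the norm $\sup|f|+\sup|f'|$. If $X$ moves only at integer times, it is the ordinary sum.
\end{lemma}

\begin{proof}
Set $\sigma^k_0=0$ and $\sigma^k_{i+1}=\inf\{t>\sigma_i^k:|X_t-X_{\sigma_i^k}|>r_k\}$. Let $X^k_t=X_{\sigma^k_i}$ on $[\sigma^k_i,\sigma^k_{i+1})$, so that $|X-X^k|\le r_k$. Define
\[
f^k_t=f(X^k_t)+f'(X^k_t)(X_t-X^k_t),\qquad I^k_t(f)=\int_0^tf^k_{s-}\cdot dX_s .
\]
Each $I^k_t(f)$ is a finite sum of values of $f$ and $f'$, multiplied by increments and iterated integrals of $X$. It is thus defined for all $f$ at once and is continuous in $f$. By \eqref{eq:taylor},
\begin{equation}\label{eq:approx}
|f^k_t-f(X_t)|\le r_k^{1+\alpha}.
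\end{equation}

Fix $k$. Let $s_0<s_1<\cdots$ enumerate the union of partitions $k$ and $k+1$, and let $n$ be the number of finite $s_i$. Over a completed interval of either partition, $X$ moves by at least $r_k/2$. So either $N^k$ moves by at least $r_k/4$, or $B^k$ has variation at least $r_k/4$. Orthogonality of martingale increments gives
\[
r_k^2\,\E n\le r_k^2+32v_k+8r_kw_k .
\]

On $[s_i,s_{i+1})$ we have $|X_t-X_{s_i}|\le2r_k$ and
\[
f^{k+1}_t-f^k_t=a_i+D_i(X_t-X_{s_i}),\qquad |a_i|\le2r_k^{1+\alpha},\quad|D_i|\le2r_k^\alpha .
\]
With suprema over $t\in[s_i,s_{i+1}]$, put
\[
\zeta_i=\sup_t|N^k_t-N^k_{s_i}|+r_k^{-1}\sup_t\Big|\int_{s_i}^t(X_{s-}-X_{s_i})\otimes dN^k_s\Big| .
\]
Doob's inequality and the It\^o isometry give $\E\sum_i\zeta_i^2\le Cv_k$. For all $f$ and $t$,
\[
|I^{k+1}_t(f)-I^k_t(f)|\le2r_k^{1+\alpha}\Big(\operatorname{Var}(B^k)+\sum_{i<n}\zeta_i\Big),
\]
where $\operatorname{Var}$ denotes total variation. By Cauchy--Schwarz, the right side has expectation at most
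\[
Cr_k^{1+\alpha}\big(w_k+\sqrt{v_k\E n}\big)\le Cr_k^\alpha(r_k^2+v_k+r_kw_k).
\]
This is summable. The same argument bounds $I^0$, using $|f|,|f'|\le1$. Hence $I^k$ converges a.s., uniformly in $t$ and $f$, under an integrable bound. By \eqref{eq:approx} the limit is a version of $I$, and in discrete time it equals the sum on every path.
\end{proof}

\subsection{Equality of the growth rates}

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) The limit for $\hat V$ is in Proposition \ref{prop:act}, and the upper bound for $V(\nu)$ is \eqref{eq:upper}. Fix $\epsilon>0$. By Lemma \ref{lem:dense}, for some $M$ the set $O=\{\pi\in\mathcal L^M:L^\pi>L-\epsilon\}$ is open and nonempty. Thus $\nu^M(O)>0$. By \eqref{eq:Lpi} and Fubini's theorem, on almost every path
\[
\exp(-(L-\epsilon)A_T)\,V_T^\pi\to\infty\qquad\text{for $\nu^M$-a.e.\ }\pi\in O .
\]
By Fatou's lemma the same holds with $V_T(\nu)$ in place of $V_T^\pi$. Let $\epsilon\to0$.

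(ii) and (iii). Put $S_T(\pi)=\sum_{t<T}\ell(\pi(\mu_t),U_t)$ for $\pi\in\mathcal L^{M,\alpha}$. If Lemma \ref{lem:unif} applies, then \eqref{eq:master} and Proposition \ref{prop:act} give $A_T^{-1}\log V_T^\pi\to L^\pi$ uniformly on $\mathcal L^{M,\alpha}$. Lemma \ref{lem:dense} then yields \eqref{eq:hind}. By \eqref{eq:ell} and Kac's formula, it therefore suffices to show that
\begin{equation}\label{eq:env}
\E_\Sigma\sup_{\pi\in\mathcal L^{M,\alpha}}\max_{T\le\tau}\Big|\sum_{t<T}\pi(\mu_t)\cdot U_t\Big|<\infty .
\end{equation}

The maps $f=\pi\circ\xi^{-1}$ lie in a fixed multiple of $\mathcal F^\alpha$. Take $X_t=\xi(\mu_{\lfloor t\rfloor\wedge\tau})$. Let the increments of $N^k$ before $\tau$ be $U_t\one_{\{|U_t|\le r_k\}}$ minus their conditional means. By Kac's formula we may take
\[
v_k=Q\big(|U|^2\one_{\{|U|\le r_k\}}\big),\qquad w_k=\rho(|b|)+2Q\big(|U|\one_{\{|U|>r_k\}}\big).
\]
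Since $\sum_kr_k|u|\one_{\{|u|>r_k\}}\le2q(u)$, condition \eqref{eq:act} gives $\sum_kr_kw_k<\infty$. If $\alpha>0$, then $\sum_kr_k^\alpha v_k\le v_0\sum_kr_k^\alpha<\infty$. If \eqref{eq:LlogL} holds, then
\[
\sum_kv_k\le\int_{\{0<|U|\le1\}}|U|^2\Big(1+\log_2\frac1{|U|}\Big)dQ<\infty .
\]
In both cases Lemma \ref{lem:chain} proves \eqref{eq:env}.

Finally let $d=2$. Then $H$ is a line, so the component of $f$ along $H$ has a $1$-Lipschitz primitive $\phi$, and $|\phi(z+u)-\phi(z)-f(z)\cdot u|\le Cq(u)$. The sum in \eqref{eq:env} is therefore at most $|X_T-X_0|+C\sum_{t<\tau}q(U_t)$ in modulus. The maximum of this over $T$ has expectation at most $2\sqrt{v_0}+w_0+CQ(q(U))<\infty$.
\end{proof}

\begin{remark}
For a Harris recurrent chain, Theorem \ref{th:main} holds for every starting point. Its conclusions are shift invariant, because the first period changes all wealth processes by factors between $\min_j\mu_1^j/\mu_0^j$ and $\max_j\mu_1^j/\mu_0^j$. From any point, the chain a.s.\ reaches the set of starting points for which they hold.
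\end{remark}

\begin{remark}
Part (i) extends to markets with memory. Suppose that the history $(\mu_t,\mu_{t-1},\dots)$ satisfies Assumption \ref{ass} as a chain on $(\Delta^d)^{\mathbb N}$, and that $L<\infty$ for an investor who knows this history. The proofs of Proposition \ref{prop:act} and of the continuity in Lemma \ref{lem:dense} apply unchanged to maps of the history. Continuous maps of finitely many coordinates are uniformly dense in $C((\bar\Delta^d)^{\mathbb N},\bar\Delta^d)$. Hence a mixture over a dense sequence of them, each following the market until enough data are available, attains the rate $L$. Mixing over growing memories is Algoet's idea \cite{A92}.
\end{remark}

\section{The three approaches under recurrence -- the continuous time case}\label{sec:4}

As in \cite[Section 4]{CSW}, let $\mu$ be a time-homogeneous Markov diffusion in $\Delta^d$ with
\[
d\mu_t=c(\mu_t)\lambda(\mu_t)\,dt+\sqrt{c(\mu_t)}\,dW_t,\qquad \int_0^T(\lambda^\top c\lambda)(\mu_t)\,dt<\infty\quad(T<\infty).
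\]
The covariance matrix $c$ and the vector $\lambda$ need only be Borel. Suppose that $\rho$ is a $\sigma$-finite invariant measure of the semigroup, and that for some choice of the time unit the chain $(\mu_n)_{n\in\mathbb N}$ satisfies Assumption \ref{ass}. This includes every ergodic diffusion. The facts recalled in Section \ref{sec:2} hold for the unit shift on continuous paths, by the same argument. In particular, $A_T^{-1}\int_0^Th(\mu_t)dt\to\rho(h)$ a.s.\ for nonnegative or integrable $h$.

For $F:\Delta^d\to\R^d$, the portfolio with weights $x^j(F^j(x)+1-x\cdot F(x))$ has log wealth
\begin{equation}\label{eq:VF}
\log V_T^F=\int_0^TF(\mu_t)\cdot d\mu_t-\frac12\int_0^T(F^\top cF)(\mu_t)\,dt .
\end{equation}
Short positions are allowed. The num\'eraire portfolio is $V^{\rm num}=V^\lambda$, and $V^F/V^{\rm num}$ is a nonnegative local martingale \cite[Section 4.2]{CSW}.

Fix $0<\alpha\le1$ and take $\mathcal X=\bar\Delta^d$. After localization, Lemma \ref{lem:chain} gives a version of \eqref{eq:VF} that is continuous on $M\mathcal F^\alpha$, a compact set in the $C^1$-norm. Let $(F_i)$ enumerate the polynomial maps with rational coefficients. Choose $p_i>0$ with $\sum_ip_i=1$ and $\sum_ip_i\sup_{\mathcal X}|F_i|<\infty$. In this section we set
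\[
V_T^{*,M,\alpha}=\max_{F\in M\mathcal F^\alpha}V_T^F,\qquad V_T(\nu)=\sum_ip_iV_T^{F_i}.
\]
The nonnegative supermartingale $\sum_ip_i(1+\sup|F_i|)V^{F_i}/V^{\rm num}$ has bounded paths. By dominated convergence for stochastic integrals, $V(\nu)$ is therefore the wealth of a self-financing strategy.

\begin{theorem}\label{th:cont}
If $L^{\rm num}=\frac12\rho(\lambda^\top c\lambda)<\infty$, then almost surely
\[
\lim_{M\to\infty}\lim_{T\to\infty}\frac{\log V_T^{*,M,\alpha}}{A_T}
=\lim_{T\to\infty}\frac{\log V_T(\nu)}{A_T}
=\lim_{T\to\infty}\frac{\log V_T^{\rm num}}{A_T}=L^{\rm num}.
\]
\end{theorem}

\begin{proof}
Write $\|F\|_c^2=\rho(F^\top cF)$. If this is finite, the martingale part of \eqref{eq:VF} has quadratic variation $O(A_T)$ and is thus $o(A_T)$. Hence
\begin{equation}\label{eq:rateF}
A_T^{-1}\log V_T^F\to L^{\rm num}-\tfrac12\|F-\lambda\|_c^2\qquad\text{a.s.}
\end{equation}
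The choice $F=\lambda$ gives the last equality. By the supermartingale property, the upper growth rates of $V(\nu)$ and of every $V^F$ are at most $L^{\rm num}$.

For $F(x)=-x/2$, It\^o's formula for $|\mu_t|^2$ gives
\[
\log V_T^F\ge-\frac14+\frac18\int_0^T\tr c(\mu_t)\,dt .
\]
Therefore $\rho(\tr c)\le8L^{\rm num}$, and $\rho(|c\lambda|)<\infty$ by Cauchy--Schwarz.

The maps $\lambda\one_{\{|\lambda|\le n\}}$ converge to $\lambda$ in $\|\cdot\|_c$. Each is a limit of maps $F_i$ in $L^2$ of the finite measure $\tr c\,d\rho$, and hence in $\|\cdot\|_c$. Thus $\inf_i\|F_i-\lambda\|_c=0$. Since $V(\nu)\ge p_iV^{F_i}$, the second equality follows from \eqref{eq:rateF}.

Under $\PP_\Sigma$, Lemma \ref{lem:chain} applies to $X_t=\mu_{t\wedge\tau}$ with $v_k=\rho(\tr c)$ and $w_k=\rho(|c\lambda|)$. Up to time $\tau$, the last term of \eqref{eq:VF} is bounded in modulus by the integrable variable $M^2\int_0^\tau\tr c(\mu_t)dt$. By Lemma \ref{lem:unif}, the convergence \eqref{eq:rateF} is uniform on $M\mathcal F^\alpha$. Every $F_i$ belongs to this set for large $M$, which gives the first equality.
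\end{proof}

\section{The limits of the comparison}\label{sec:5}

We return to discrete time. For a finite sequence $z=(z_0,\dots,z_N)$ in a Euclidean space, let
\[
\|z\|_R=\sup_f\sum_{j<N}f(z_j)\cdot(z_{j+1}-z_j),
\]
where $f$ runs over the $1$-Lipschitz vector fields that vanish outside the ball of radius $R$ about the origin. Such fields satisfy $|f|\le R$, so $\|z\|_R$ is continuous in $z$.

\begin{proposition}\label{prop:BM}
For a Brownian motion $B$, write $B^{(N)}=(B_{j/N})_{j=0}^N$.
\begin{enumerate}
\item[(a)] In $\R^2$, with $B_0$ uniform on $[0,1)^2$, there is $R$ such that $\sup_N\E\|B^{(N)}\|_R=\infty$.
\item[(b)] In $\R^3$, with $B_0=0$, there is $C$ such that for every integer $K\ge1$ some $N\le C^K$ satisfies $\E\|B^{(N)}\|_3\ge K$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. Related divergence results are known for areas spanned by Brownian paths and random walks \cite{FGGT,SY}. Such areas are dual to vector fields with bounded curl. Here the whole derivative must be bounded.

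\begin{proof}[Proof of Theorem \ref{th:sharp}, parts \textup{(i)} and \textup{(ii)}]
Embed $\R^2$ isometrically in $H$ if $d=3$, and $\R^3$ if $d\ge4$. An admissible field $f$ on the subspace extends to the $2$-Lipschitz field $f(z)(1-|z^\perp|/R)^+$ on $H$, where $z^\perp$ is the orthogonal component. After doubling $R$, Proposition \ref{prop:BM} thus provides, for each $K$, a walk in $H$ with $N_K$ steps and $\E\|\cdot\|_R\ge K$. If $d\ge4$, then $\log N_K\le CK$.

Replace the starting point and each increment by its conditional expectation given a finite partition of its range. These variables remain independent, the increments remain centered, and second moments do not increase. For sufficiently fine partitions, Fatou's lemma gives $\E\|\cdot\|_R\ge K-1$. The histories $(z_0,\dots,z_j)$ now form a finite tree, and we place such a node at $z_j$. Close the walk into the loop $(0,z_0,\dots,z_{N_K},0)$. This changes $\|\cdot\|_R$ by at most $R(|z_0|+|z_{N_K}|)$. The drift is zero at inner nodes and $-z_{N_K}$ at leaves.

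Successively for $K=1,2,\dots$, move the nodes slightly so that all nodes of all trees occupy distinct nonzero points. If the moves are small enough, the loop of type $K$ satisfies
\begin{equation}\label{eq:loop}
\E\|\text{loop}\|_R\ge K-C,\qquad \E\sum_{\text{steps}}|U|^2\le C,\qquad \E\sum_{\text{nodes visited}}|b|\le C,
\end{equation}
with $C$ independent of $K$.

Given probabilities $(p_K)$, define a chain that at $0$ chooses type $K$ with probability $p_K$ and then runs the corresponding loop. From all points that are not nodes, other than $0$, it jumps to $0$. Transport this chain to $\Delta^d$ by $\xi^{-1}$. It is Harris recurrent. With $\Sigma=\{\ee\}$, the measure $\rho$ counts the expected visits during one loop. The first step of a loop is bounded, so \eqref{eq:loop} implies \eqref{eq:act}. Hence $L<\infty$.

Choose $(p_K)$ with $\sum_KKp_K=\infty$. Start at $\ee$, and let $J_i(f)$ be the sum of $f(\xi(\mu_t))\cdot U_t$ over the $i$th loop. The functionals $J_i$ are i.i.d. For the seminorm $\|J\|=\sup_fJ(f)$, taken over admissible $f$, we have $\E\|J_1\|=\infty$. The Borel--Cantelli lemma gives $\limsup_n\|J_n\|/n=\infty$, and therefore
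\[
\limsup_n\|J_1+\dots+J_n\|/n=\infty\qquad\text{a.s.}
\]
The admissible fields have a common compact support. So there is $\kappa>0$ such that $\ee+\kappa f\circ\xi\in\mathcal L^2$ for all of them. At the $n$th return time $T$ we have $A_T=n$, and \eqref{eq:master} and \eqref{eq:ell} give
\[
\log V_T^{*,2,0}\ge\kappa\|J_1+\dots+J_n\| .
\]
This proves (i), as the chain reaches $\ee$ from every point.

For (ii), let $m_K$ be the expectation of $\sum|U|^2\varphi(|U|)\one_{\{0<|U|\le1\}}$ over a loop of type $K$. For $0<r\le1$ we have $r^2\log(1/r)\le r^2\log N_K+1/N_K$. Also, $\varphi(r)\le\epsilon\log(1/r)+C_\epsilon$ for every $\epsilon>0$. Since the loop has $N_K+2$ steps, \eqref{eq:loop} gives $m_K\le C\epsilon K+C'_\epsilon$. Thus $m_K=o(K)$. Choose increasing $K_i$ with $1+m_{K_i}\le2^{-i}K_i$. Let $p_{K_i}$ be proportional to $1/K_i$, and let all other $p_K$ vanish. Then $\sum_KKp_K=\infty$ and $\sum_Km_Kp_K<\infty$.
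\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}, part \textup{(iii)}]
Let $e_1$ be the first unit vector, and let $\vartheta_t$ be independent and uniform on $[-\frac12,\frac12]$. Consider the $\Delta^d$-valued martingale
\[
Y_0=\ee,\qquad Y_{t+1}=Y_t+\vartheta_tY_t^1(e_1-Y_t).
\]
The ratios $Y^j_{t+1}/Y^j_t$ lie in $[\frac12,\frac32]$. The largest of them is always at least $1$, and it is at least $\frac98$ with conditional probability at least $\frac14$. Since $\frac14\log\frac98>\frac1{40}$, almost surely
\begin{equation}\label{eq:clair}
\sum_{t<n}\log\max_j\big(Y^j_{t+1}/Y^j_t\big)\ge n/40\qquad\text{for all large }n .
\end{equation}
Along $Y$, every long-only wealth process is a nonnegative martingale and hence a.s.\ bounded.

Our chain starts at $\ee$. At each visit to $\ee$ it chooses, with probability proportional to $2^{-K^2}$, a deterministic loop of type $K\ge1$. From points on no loop it jumps to $\ee$. Choose $m_K$ so that type $K$ occurs among the first $m_K$ loops with probability at least $1-2^{-K}$. The probabilities that a higher type precedes type $K$ are also summable. So, almost surely, for all large $K$ the first loop of type $K$ is preceded by fewer than $m_K$ loops, all of lower type.

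Suppose that the loops of types below $K$ have been defined. There are finitely many initial histories of the kind just described; let $h_K$ exceed all their lengths. Choose a realization $(y_t)$ of $Y$ with three properties, each of which holds a.s. First, \eqref{eq:clair} holds. Second, the points $y_1,y_2,\dots$ are distinct and avoid $\ee$ and the earlier loops. Third, along each of these histories followed by $(y_t)$, the given strategy has log wealth at most some $\beta_K\in[0,\infty)$. Take $n_K\ge K(h_K+\beta_K)$ for which the inequality in \eqref{eq:clair} holds, and let loop $K$ be $(\ee,y_1,\dots,y_{n_K},\ee)$.

The resulting chain is Harris recurrent. Away from $\ee$ its next state is known, so the log-optimal portfolio earns the largest ratio, which is at least $1$. At $\ee$ it earns at least one third of the largest ratio. Let $T_K$ be the time of the first visit to the point $y_{n_K}$ of loop $K$. Almost surely, for large $K$,
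\[
n_K\le T_K\le n_K+h_K,\qquad\log V_{T_K}\le\beta_K,\qquad\log\hat V_{T_K}\ge\frac{n_K}{40}-h_K\log3 .
\]
Divide by $T_K$ and let $K\to\infty$.
\end{proof}

\appendix
\section{Proof of Proposition \ref{prop:BM}}

Write $J(f)=\int_0^1f(B_t)\cdot dB_t$. The random fields below lie in deterministic finite-dimensional spaces, on which $J$ is defined by linearity. If $f$ is deterministic and $C$-Lipschitz, the It\^o isometry shows that its Riemann sum along $B^{(N)}$ differs from $J(f)$ by $O(N^{-1/2})$ in $L^2$.

\subsection{The plane}

We add small vortices scale by scale and stop where the derivative becomes large. This stopping device comes from the matching theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}.

\emph{Step 1: moments.} Fix a nonzero smooth divergence-free field $\psi$, supported in $(0,1)^2$, with $|\psi|,|D\psi|,|D^2\psi|\le1$. Put $a=\int|\psi|^2$. For a dyadic square $I=z+r_k[0,1)^2$ of level $k\ge1$, where $r_k=2^{-k}$, set
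\[
\psi_I=\psi((\cdot-z)/r_k),\qquad j_I=r_k^{-1}J(\psi_I),\qquad t_I=r_k^{-2}\int_0^1\one_I(B_t)\,dt .
\]
The martingale defining $j_I$ has quadratic variation at most $t_I$. From any starting point, the Gaussian density bound gives $\E t_I\le Ck$. The Markov property then gives $\E t_I^2\le Ck\,\E t_I\le Ck^2$.

For a family $Z=(Z_I)$, write $\mathsf m_k(Z)=r_k^2\sum_I\E Z_I$, summing over the squares of level $k$. Then
\begin{equation}\label{eq:mk}
\mathsf m_k(t)=1,\qquad\mathsf m_k(j^2)=a,\qquad\mathsf m_k(j^4)\le Ck,\qquad\mathsf m_k(\one_{\{t>0\}})\le C/k .
\end{equation}
The second identity holds because $B_t$ is uniform modulo $\mathbb Z^2$. The third bound follows from the Burkholder--Davis--Gundy inequality. For the last, note that after hitting the closure of $I$, the path spends an expected time at least $ckr_k^2$ in $I$ during the next unit of time. The sum over $I$ of the times spent in $I$ during $[0,2]$ is $2$.

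\emph{Step 2: regular points.} Fix $K$ and let $c_k=\eta/(k\log(k+1))$, where $0<\eta<1$. Then $\sum_kc_k=\infty$ and $\sum_kkc_k^2\le C\eta^2$. Let $I_k(z)$ be the square of level $k$ containing $z$, and put
\[
S_k(z)=\sum_{i=1}^kc_i\,j_{I_i(z)}\,r_iD\psi_{I_i(z)}(z).
\]
Call $z$ \emph{regular} if $\sup_{t\le1}|B_t|\le R-1$ and, for all $k\le K$, both $|c_kj_{I_k(z)}|\le1$ and $|S_k(z)|\le1$. We claim that for any $\delta>0$ one can choose $\eta$ and $R$, independently of $K$, so that
\begin{equation}\label{eq:reg}
\PP(B_t\text{ is not regular})\le\delta,\qquad0<t<1 .
\end{equation}

Translate the plane by the integer part of $B_t$, and condition on its fractional part $z$. Since $z$ is independent of the increments of $B$, the translated paths $(B_{t+s})_{s\le1-t}$ and $(B_{t-s})_{s\le t}$ are Brownian motions from $z$. As $\psi_I$ is divergence free, its It\^o and Stratonovich integrals agree, and the latter changes sign under time reversal. Thus $J(\psi_I)$ is the difference of the It\^o integrals of $\psi_I$ along these two paths. In particular $\E j_{I_k(z)}^2\le Ck$.

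The squares $I_i(z)$ are nested, and $\sum_{i\le l}c_i2^i\le Cc_l2^l$. Hence each of the two integrals representing $S_l(z)-S_k(z)$ has quadratic variation at most $C\sum_{k<i\le l}c_i^2t_{I_i(z)}$, with occupation times taken along the corresponding path. The Burkholder--Davis--Gundy and Minkowski inequalities give
\[
\E|S_l(z)-S_k(z)|^4\le C\Big(\sum_{k<i\le l}ic_i^2\Big)^2,\qquad 0\le k<l\le K .
\]
M\'oricz's inequality \cite[Theorem 1]{Mo} states that bounds $\E|S_l-S_k|^4\le(\sum_{k<i\le l}u_i)^2$, with $S_0=0$ and $u_i\ge0$, imply $\E\max_k|S_k|^4\le C(\sum_iu_i)^2$. Thus $\E\max_{k\le K}|S_k(z)|^4\le C\eta^4$. Also $\sum_kc_k^2\E j^2_{I_k(z)}\le C\eta^2$. Markov's inequality now gives \eqref{eq:reg} for small $\eta$ and large $R$.

\emph{Step 3: the field.} Call a square \emph{good} if $B$ spends positive time at its regular points during $[0,1]$, and \emph{bad} otherwise. Ancestors of good squares are good. By \eqref{eq:reg}, $\mathsf m_k(t\one_{\rm bad})\le\delta$. Define
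\[
f=\sum_{k=1}^K\ \sum_{I\text{ good, of level }k}c_k\,j_I\,r_k\psi_I .
\]
This field vanishes outside the ball of radius $R$. Given $z$, let $k\le K$ be the last level at which $I_k(z)$ is good; if there is none, then $Df(z)=0$. For a regular point $z'\in I_k(z)$,
\[
|Df(z)|=|S_k(z)|\le|S_k(z')|+\sum_{i\le k}\sqrt2\,r_k/r_i\le4 .
\]
So $f/4$ is admissible. Moreover, $\E J(f)=\sum_{k\le K}c_k\,\mathsf m_k(j^2\one_{\rm good})$.

Stop the martingale defining $j_I$ when the normalized occupation time exceeds $\epsilon k$. This gives $\E[j_I^2\one_{\{t_I\le\epsilon k\}}]\le\epsilon k\,\PP(t_I>0)$. By \eqref{eq:mk} and Cauchy--Schwarz,
\[
\mathsf m_k(j^2\one_{\rm bad})\le C\epsilon+\mathsf m_k(j^4)^{1/2}\,\mathsf m_k(\one_{\{t>\epsilon k\}}\one_{\rm bad})^{1/2}\le C\epsilon+C\sqrt{\delta/\epsilon}.
\]
Choose $\epsilon$ and then $\delta$ so that this is at most $a/2$. Then $\E J(f)\ge\frac a2\sum_{k\le K}c_k$. The field $f$ is a combination of finitely many fixed fields $r_k\psi_I$, with coefficients bounded by $1$. Hence
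\[
\liminf_{N\to\infty}\E\|B^{(N)}\|_R\ge\frac a8\sum_{k\le K}c_k .
\]
Letting $K\to\infty$ proves (a). \qed

\subsection{Three dimensions}

To gain a fixed amount at every scale, we use perturbations that make a profit and also push the derivative back towards zero along most of the path.

\emph{Step 1: a favorable event.} Let $\chi$ be smooth, equal to $1$ on $\{|z|\le\frac14\}$ and supported in $\{|z|<\frac12\}$. Let $\psi$ be a smooth field supported in $\{\frac12<|z|<1\}$, with positive circulation around a circle $\Gamma$ of radius $\frac34$ about the origin. For $3\times3$ matrices $A$ with $|A|\le1$, put
\[
h_A(z)=\chi(z)Az+\psi(z).
\]
Choose $0<a\le\frac18$ so that $a|Dh_A|\le\frac18$ and $a|D^2h_A|\le\frac18$ for all such $A$.

For a Brownian motion $\beta$ started at $w$, where $|w|=2$, consider the event that during $[0,2]$:
\begin{itemize}
\item the time spent in $\{|z|<\frac14\}$ exceeds $1$;
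\item the time spent in $\{\frac14\le|z|\le1\}$ is less than $a/8$;
\item $\int_0^2h_A(\beta)\cdot d\beta>1$ for all $|A|\le1$;
\item $|\beta_2|>2$.
\end{itemize}
This is an open condition on the path together with the Stratonovich integrals of the ten fields $\psi$ and $\chi(z)z^je_i$. Indeed, the It\^o corrections are bounded continuous functionals of the path.

The condition is satisfied by the following piecewise smooth path, equipped with its ordinary line integrals. Go straight to the origin and rest there for time $\frac32$. Then go straight to $\Gamma$, run around it sufficiently many times, and leave radially to $|z|=3$. Perform all the motion in total time less than $a/8$.

By the Stroock--Varadhan theorem \cite{SV}, the support of a Stratonovich diffusion with bounded smooth coefficients is the closure of the solutions driven by piecewise smooth paths. So the event has positive probability. This probability is lower semicontinuous in $w$, and hence bounded below on the sphere. Given the event, $\beta$ avoids the closed unit ball after time $2$ with probability at least $\frac12$.

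\emph{Step 2: good balls.} Fix an integer $\Lambda$ with $\delta:=2/\Lambda\le a/48$, and now put $r_k=\Lambda^{-k}$. At level $k\ge1$, consider the disjoint balls of radius $r_k$ with centers $z\in3r_k\mathbb Z^3$, $1\le|z|\le2$. Let $\sigma$ be the first time at which $|B_t-z|=2r_k$. Call the ball \emph{good} if $\sigma\le\frac12$, and the path $r_k^{-1}(B_{\sigma+r_k^2s}-z)$ realizes the event of Step 1 and avoids the closed unit ball for $s\ge2$. The hitting probability of a sphere in $\R^3$ is
\[
\PP(\sigma\le\tfrac12)=\frac{2r_k}{|z|}\operatorname{erfc}(|z|-2r_k)\ge cr_k .
\]
There are at least $cr_k^{-3}$ centers. By the strong Markov property, the number $G_k$ of good balls satisfies $\E G_k\ge cr_k^{-2}$. All visits to a good ball take place during $[\sigma,\sigma+2r_k^2]\subset[0,1]$.

\emph{Step 3: the field.} Starting from $f_0=0$, we construct smooth fields $f_k$ such that, everywhere,
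\begin{equation}\label{eq:inv}
u_k:=1-|Df_k|>0,\qquad|D^2f_k|\le u_k/r_k .
\end{equation}
For each good ball of level $k$, with center $z$ and radius $r=r_k$, put $S=Df_{k-1}(z)$ and $u=u_{k-1}(z)=1-|S|$. We obtain $f_k$ by adding to $f_{k-1}$ all the fields
\[
a\,u\,r\,h_{-S}\big((\cdot-z)/r\big).
\]

By \eqref{eq:inv} at level $k-1$, the function $\log u_{k-1}$ is $r_{k-1}^{-1}$-Lipschitz. On the ball we therefore have $u_{k-1}\le2u$, and so
\[
|D^2f_{k-1}|\le\delta u/r,\qquad|Df_{k-1}-S|\le\delta u,\qquad u_{k-1}\le(1+\delta)u .
\]
The added field has first derivative at most $u/8$ and second derivative at most $u/(8r)$. Hence $u_k\ge3u/4$ and $|D^2f_k|\le u/(4r)$ on the ball. Nothing changes outside the good balls, so \eqref{eq:inv} holds at level $k$.

These bounds also give $\log(u_k/u_{k-1})\ge-1$ on the ball. On the concentric ball of radius $r/4$ we have $Df_k=Df_{k-1}-auS$. There $u_k\ge u(1+a(1-u)-\delta)$, and hence
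\[
\log(u_k/u_{k-1})\ge\tfrac12a(1-u)-3\delta .
\]

Now consider the functional
\[
\Psi(f)=J(f)+\int_0^1\log\big(1-|Df(B_t)|\big)\,dt\le J(f).
\]
The path spends time between $r^2$ and $2r^2$ in the inner ball, and less than $ar^2/8$ in the rest of the ball. The added field increases $J$ by at least $aur^2$. So each good ball increases $\Psi$ by at least
\[
r^2\Big(au+\frac a2(1-u)-6\delta-\frac a8\Big)\ge\frac a4r^2 .
\]
Since $\Psi(0)=0$, we conclude that
\[
\E J(f_K)\ge\frac a4\sum_{k=1}^Kr_k^2\,\E G_k\ge cK .
\]

The field $f_K$ is $1$-Lipschitz and vanishes outside the ball of radius $3$. It is a combination, with coefficients bounded by $1$, of at most $C\Lambda^{3K}$ deterministic $C$-Lipschitz fields. For $N=\Lambda^{6K}$, the expected error of its Riemann sum is therefore at most $C$. Thus $\E\|B^{(N)}\|_3\ge cK-C$. Replacing $K$ by a fixed multiple of $K$ proves (b). \qed

\end{document}
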